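# Minimax Regret and Violation Trade-offs for Linear Mixture CMDPs with Adversarial Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic linear mixture constrained Markov decision processes (CMDPs) with unknown transitions and adversarial rewards that are revealed after each episode. Let $d$ be the feature dimension, $H$ the horizon and $K$ the number of episodes. We give a policy optimization algorithm with regret $\widetilde O(\sqrt{d^2H^3K})$ whose *squared* per-episode violations sum to $\widetilde O(d^2H^3)$. Its violation is therefore $\widetilde O(\sqrt{d^2H^3K})$ even when cancellation is forbidden. The bounds hold for all $d,H,K$, need no Slater condition, and do not depend on the number of constraints. The best previous guarantee, due to Yu, Bae and Lee, allows cancellation and reaches this rate only if $d=\widetilde\Omega(H^{7/2}/\gamma^2)$ and $K\ge d^3H^3$, where $\gamma$ is the Slater constant. When a Slater policy exists, we can lower the violation without cancellation to $\widetilde O(d^2H^3/\gamma)$ at the cost of a factor $H/\gamma$ in regret. Lower bounds show that, up to logarithmic factors, these two guarantees form the whole minimax trade-off.

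## I. Introduction

A constrained Markov decision process asks for a policy that collects as much reward as possible while keeping certain utilities above given thresholds:

$$\max_\pi\ V^{r,\pi}\quad\text{subject to}\quad V^{g^i,\pi}\ge b_i,\qquad i=1,\dots,m.$$

Here $V^{\ell,\pi}$ is the expected sum of $\ell$ over an episode. We treat the online problem in which an adversary changes $r$ between episodes and the unknown transition kernel is a linear mixture of known features.

Ding et al. [2] studied linear mixture CMDPs with a fixed reward. Yu, Bae and Lee [1] gave the first algorithm for adversarial rewards, PD-POWERS. For one constraint with Slater constant $\gamma$, and for $K\ge\max\{2H,d^3H^3\}$, their main theorem gives

$$\mathrm{Reg}(K)=\widetilde O\Big(\sqrt{d^2H^3K}+\sqrt{dH^4K}+\frac{H^5\sqrt K}{\gamma^2}\Big),\qquad \mathrm{Vio}(K)=\widetilde O\Big(\sqrt{d^2H^3K}+\sqrt{dH^4K}+\frac{H^3\sqrt K}{\gamma}\Big).$$

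The regret is optimal only when $d=\widetilde\Omega(H^{7/2}/\gamma^2)$. Moreover, $\mathrm{Vio}$ lets safe episodes offset unsafe ones. Both the dependence on $\gamma$ and the control of *hard* violation, which forbids such offsets, are left open in [1].

We settle both questions. Write $R=\sqrt{d^2H^3K}$.

- **Optimal rates under feasibility alone (Theorem 1).** Our algorithm plays Markov policies and has regret $\widetilde O(R)$ for all $d,H,K,m$. The squares of its violations sum to $\widetilde O(d^2H^3)$. Hence its hard violation is $\widetilde O(R)$, and for every $\varepsilon>0$ only $\widetilde O(d^2H^3/\varepsilon^2)$ episodes violate a constraint by more than $\varepsilon$. A hard violation bound alone would allow order $\sqrt K$ such episodes.
- **Nearly constant violation under Slater's condition (Theorem 2).** Without knowing $\gamma$ or a safe policy, we obtain regret $\widetilde O(HR/\gamma)$ and hard violation $\widetilde O(d^2H^3/\gamma)$, using mixtures of two Markov policies. With Markov policies only, we obtain the same regret and $\mathrm{Vio}(K)=0$ once $K=\widetilde\Omega(d^2H^3/\gamma^2)$.
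- **Matching lower bounds (Theorem 3).** These rates are optimal up to logarithms. In addition, violation below a small constant times $R$ forces regret $\Omega(HR/\gamma)$.

**Table I.** Linear mixture CMDPs with adversarial rewards. Logarithmic factors are omitted.

| Result | Slater needed | Regret | Violation | Type |
|---|---|---|---|---|
| [1] | yes | $R+\sqrt{dH^4K}+H^5\sqrt K/\gamma^2$ | $R+\sqrt{dH^4K}+H^3\sqrt K/\gamma$ | with cancellation |
| Theorem 1 | no | $R$ | $R$; squares sum to $d^2H^3$ | hard |
| Theorem 2(a) | yes | $HR/\gamma$ | $d^2H^3/\gamma$ | hard |

### A. Additional Related Works

For *linear* CMDPs, a different model, Yu, Wei and Lee [3] obtain regret and violation $\widetilde O(\sqrt{d^3H^4K}+\sqrt{dH^5K}+d^3H^4)$ without Slater's condition. They also obtain hard violation $\widetilde O(\sqrt K)$. They allow adversarial constraints, which we do not, and they leave the optimal dependence on $d$ and $H$ open.

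For tabular CMDPs with adversarial losses, Stradi et al. [4] and Zuo and Stradi [5] learn a strictly feasible policy and randomize between it and an optimistic one. They also prove lower bounds of order $\sqrt K/\gamma$. Theorem 2(a) follows their scheme. What is new there is the linear mixture setting and the sharp joint dependence on $d,H,\gamma$.

Several other tools are borrowed. Value-targeted regression is from [6], variance weighting from [7], and weights that also reflect uncertainty from [8]. The last two were applied to unconstrained adversarial rewards in [9] and [10]. Soft Bellman backups implement mirror descent with conditional entropy [11], and Li and Tsuchiya [12] used their optimistic form to improve the horizon dependence of policy optimization. Our repair loop is an entropic, optimistic analogue of the feasibility steps of [13], [14]. Squared violation was studied in online convex optimization by [15].

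## II. Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$, $[x]_+=\max\{x,0\}$ and $\|x\|_\Sigma^2=x^\top\Sigma x$. The projection of $x$ onto $[a,b]$ is $[x]_{[a,b]}$. The symbol $\widetilde O$ hides polylogarithmic factors in $d,H,K,B,|\mathcal A|,1/\delta$.

**Finite-Horizon CMDP.** The state space $\mathcal S$ and action space $\mathcal A$ are finite, with $|\mathcal A|\ge2$. Episodes start at $s_1$ and follow unknown kernels $P_1,\dots,P_H$. A *payoff* is a collection $\ell=(\ell_h)_{h\in[H]}$ of maps $\mathcal S\times\mathcal A\to[0,1]$. Its value under $\pi$ is $V^{\ell,\pi}=\mathbb E_\pi\sum_h\ell_h(s_h,a_h)$. For $f:\mathcal S\to\mathbb R$, let $P_hf(s,a)$ and $\mathbb V_hf(s,a)$ be the mean and variance of $f$ under $P_h(\cdot|s,a)$.

The agent knows payoffs $g^1,\dots,g^m$ and thresholds $b_i\in[0,H]$. A policy is *feasible* if $V^{g^i,\pi}\ge b_i$ for all $i$. We assume that a feasible Markov policy exists.

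Before episode $k$, an adversary who sees the past chooses a payoff $r^k$. The agent plays $\pi^k$, observes the states $s_h^k$ and actions $a_h^k$, and then learns $r^k$. Let $\pi^*$ be the best feasible Markov policy in hindsight, and put $v_k=\max_i[b_i-V^{g^i,\pi^k}]_+$. We measure

$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V^{r^k,\pi^*}-V^{r^k,\pi^k}\big),\qquad \mathrm{Vio}(K)=\max_i\Big[\sum_{k=1}^K\big(b_i-V^{g^i,\pi^k}\big)\Big]_+,$$

$$\mathrm{Vio}_{\rm Hard}(K)=\sum_{k=1}^Kv_k,\qquad \mathrm{Vio}_{\rm Sq}(K)=\sum_{k=1}^Kv_k^2 .$$

These satisfy $\mathrm{Vio}\le\mathrm{Vio}_{\rm Hard}\le\sqrt{K\,\mathrm{Vio}_{\rm Sq}}$. The setting of [1] is $m=1$ together with the next assumption, which Theorem 1 does not use.

**Assumption 1 (Slater condition).** For some $\gamma\in(0,H]$, a Markov policy $\bar\pi$ has $V^{g^i,\bar\pi}\ge b_i+\gamma$ for all $i$.

**Linear Mixture CMDP.** We use the same transition model as [1].

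**Definition 1.** A CMDP is a *$B$-bounded linear mixture* if $P_h(s'|s,a)=\langle\phi(s'|s,a),\theta_h^*\rangle$, where $\phi$ is known and the unknown $\theta_h^*\in\mathbb R^d$ have norm at most $B$. In addition, $\phi_f(s,a):=\sum_{s'}\phi(s'|s,a)f(s')$ must have norm at most $1$ whenever $f:\mathcal S\to[0,1]$.

## III. Proposed Algorithm

Fix $\delta\in(0,1)$. Our algorithm, Tilt-Repair, uses the parameters

$$\Lambda=d\log\Big(1+\frac{KHB^2}{d}\Big),\qquad L=1+2\Lambda+8\log\frac H\delta,\qquad \beta=\sqrt L,$$

$$\alpha=\sqrt{\frac{\log|\mathcal A|}{HK}},\quad \eta=\frac1{\sqrt{HK}},\quad \epsilon=\eta H^2,\quad N=\lceil2K\log|\mathcal A|\rceil,\quad J=\lceil\log_2(2K)\rceil .$$

Note that $L=\widetilde O(d)$. The soft value $\mathsf W_k$ and the tilt $\mathsf T_k$ are defined in Section III-B. Ties are broken by a fixed rule.

> **Algorithm 1 (Tilt-Repair).**
> Initialize $\pi\leftarrow\pi_{\rm unif}$, phase $j\leftarrow0$, counter $n\leftarrow0$, $\Sigma_{1,h}\leftarrow B^{-2}I$ and $\widehat\theta_{1,h}\leftarrow0$. For $k=1,\dots,K$:
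>
> 1. **Repair.** While some $i$ has $\mathsf W_k(\pi,g^i,\eta)<b_i-\epsilon$:
>    - set $\pi\leftarrow\mathsf T_k(\pi,g^i,\eta)$ and $n\leftarrow n+1$;
>    - if $n=N$ and $j=J$, abort;
>    - if $n=N$ and $j<J$, set $\pi\leftarrow\pi_{\rm unif}$, $n\leftarrow0$ and $j\leftarrow j+1$.
> 2. **Certify.** Set $\pi^k\leftarrow\pi$ and $\alpha_k\leftarrow2^{-j}\alpha$. Compute $\Delta_k$ and $i_k$ by (3).
> 3. **Play** $\pi^k$ and receive $r^k$.
> 4. **Tilt.** Set $\pi\leftarrow\mathsf T_k(\pi^k,r^k,\alpha_k)$.
> 5. **Estimate.** Update $\Sigma_{k+1,h}$ and $\widehat\theta_{k+1,h}$ by (6).

After an abort the agent may play arbitrarily. We will show that, with high probability, an abort occurs only if no policy is feasible.

### A. Challenges in Algorithm Design

Three features of [1] have to change. A dual variable responds to accumulated violation, so it says little about a single episode. Analyzing mirror descent separately at each state costs $H^2\sqrt K$, even without constraints. Finally, the variance floor $H^2/d$ in the regression costs $\sqrt{dH^4K}$. The last two terms exceed $R$ when $d$ is small.

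We therefore enforce the constraints before each episode, use soft backups, and let the regression weights grow with the confidence width.

### B. Description of Tilt-Repair

**Policy Optimization (Step 4).** Take a full-support Markov policy $\pi$, a payoff $\ell$ and a step size $t>0$. Starting from $W_{H+1}=0$, define

$$\begin{aligned}Q_h(s,a)&=\ell_h(s,a)+\Big[\langle\widehat\theta_{k,h},\phi_{W_{h+1}}(s,a)\rangle+\beta\|\phi_{W_{h+1}}(s,a)\|_{\Sigma_{k,h}^{-1}}\Big]_{[0,H-h]},\\ W_h(s)&=\frac1t\log\sum_a\pi_h(a|s)e^{tQ_h(s,a)}.\end{aligned}\tag{1}$$

Both functions take values in $[0,H-h+1]$. We call (1) the *evaluation* of $(\pi,\ell,t)$ and set

$$\mathsf W_k(\pi,\ell,t)=W_1(s_1),\qquad \mathsf T_k(\pi,\ell,t)_h(a|s)=\pi_h(a|s)\,e^{t(Q_h(s,a)-W_h(s))}.\tag{2}$$

**Repair and Certification (Steps 1–2).** Suppose that even the optimistic value of $g^i$ falls short of $b_i$. Then a tilt toward $g^i$ brings $\pi$ closer to every feasible policy, so repairs can only help the regret bound. After $N$ repairs, the progress made pays for a restart with half the reward step size. This keeps the number of repairs nearly linear in $K$. The halving plays a role similar to that of the exponential potential in [16].

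An upper bound on the value of $1-g^i$ gives a lower bound on the value of $g^i$. We accordingly define the *certificate*

$$\Delta_k=\max_i\big[b_i-H+\mathsf W_k(\pi^k,1-g^i,\eta)\big]_+,\tag{3}$$

and let $i_k$ attain the maximum.

**Parameter Estimation (Step 5).** Only three evaluations enter the regression in episode $k$:

$$(\pi^k,r^k,\alpha_k),\qquad(\pi^k,g^{i_k},\eta),\qquad(\pi^k,1-g^{i_k},\eta).\tag{4}$$

Fix $h$ and $(s,a)$, and let $f$ range over the three functions $W_{h+1}/H$ produced by (4). Suppressing the arguments $k,h,s,a$, define

$$\begin{gathered}c_f=[\langle\widehat\theta,\phi_f\rangle]_{[0,1]},\qquad \tilde f=(f-c_f)^2,\qquad w_f=\beta\max\{\|\phi_f\|_{\Sigma^{-1}},\|\phi_{\tilde f}\|_{\Sigma^{-1}}\},\\ \sigma_f^2=[\langle\widehat\theta,\phi_{\tilde f}\rangle]_++w_f+\frac1H,\qquad q_{k,h}(s,a)=\max_f\frac{w_f^2}{\beta^2\sigma_f^2}.\end{gathered}\tag{5}$$

At the visited pair $(s_h^k,a_h^k)$, choose $f$ attaining $q_{k,h}$, and then $f^\circ\in\{f,\tilde f\}$ attaining $w_f$. Put $x_{k,h}=\phi_{f^\circ}/\sigma_f$ and $y_{k,h}=f^\circ(s_{h+1}^k)/\sigma_f$, and update

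$$\Sigma_{k+1,h}=\Sigma_{k,h}+x_{k,h}x_{k,h}^\top,\qquad \widehat\theta_{k+1,h}=\Sigma_{k+1,h}^{-1}\sum_{k'\le k}x_{k',h}y_{k',h}.\tag{6}$$

By construction, $\|x_{k,h}\|^2_{\Sigma_{k,h}^{-1}}=q_{k,h}(s_h^k,a_h^k)$ and $\|x_{k,h}\|_2^2\le H$.

Because $\tilde f$ is a centered square, one weight is valid for both $f$ and $\tilde f$. This replaces the hierarchy of moments used in [8].

**Proposition 1.** *If $\|\widehat\theta_{k,h}-\theta_h^*\|_{\Sigma_{k,h}}\le\beta$, then at every $(s,a)$ and for each $f$ in (5),*

$$\max\{\mathbb V_hf,\mathbb V_h\tilde f\}\le\sigma_f^2\le\mathbb V_hf+3w_f+1/H .$$

We measure the uncertainty of episode $k$ by $u_k=\mathbb E_{\pi^k}\sum_h\min\{1,q_{k,h}(s_h,a_h)\}$. The expectation is over a fresh trajectory, with the functions $q_{k,h}$ held fixed.

**Lemma 1.** *With probability at least $1-2\delta$, the following event $\mathcal E$ holds:*

$$\|\widehat\theta_{k,h}-\theta_h^*\|_{\Sigma_{k,h}}\le\beta\ \text{ for all }k,h,\qquad\text{and}\qquad\sum_ku_k\le2HL .$$

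**Remark 1.** There are at most $(J+1)N$ repairs in total, and each evaluation integrates $H$ functions against $\phi$. Tilt-Repair thus makes $O(mHK\log|\mathcal A|\log(2K))$ calls to the integration oracle of [1, Remark 1]. For $m=1$ this is within logarithmic factors of PD-POWERS. Without the oracle, the running time is polynomial in $|\mathcal S|,|\mathcal A|,d,H,K,m$.

## IV. Analysis

We state the results and the main steps here, and give complete proofs in the appendices. Put

$$R_1=\big(8L+2\sqrt{\log|\mathcal A|}\big)\sqrt{H^3K}=\widetilde O(R),\qquad \Gamma=(18L)^2H^3=\widetilde O(d^2H^3).$$

**Theorem 1.** *For all $d,H,K,m\ge1$, with probability at least $1-2\delta$, Tilt-Repair does not abort and*

$$\mathrm{Reg}(K)\le R_1,\qquad \mathrm{Vio}_{\rm Sq}(K)\le\Gamma,\qquad \mathrm{Vio}(K)\le\mathrm{Vio}_{\rm Hard}(K)\le18L\sqrt{H^3K}.$$

### A. Limitations of Drift-Based Analysis

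The proof in [1] compares the learner with the Slater policy to bound the dual variable by $\widetilde O(H^2/\gamma)$. Mirror descent then pays for the square of this bound, which produces the term $H^5\sqrt K/\gamma^2$. Also, summing the dual recursion controls only the signed sum of the violations. In our algorithm every tilt uses a payoff in $[0,1]$, and the only comparator is $\pi^*$.

### B. Our Analysis

The central estimate bounds the bias of a single episode. Along a trajectory, the optimistic values form a bounded supermartingale. Their total conditional variance is thus at most $H^2$, however wide the confidence sets are. This controls both the error of the soft backup and the sum of the bonuses, with no burn-in.

**Lemma 2.** *On $\mathcal E$, every triple $(\pi^k,\ell,t)$ in (4) satisfies*

$$\mathsf W_k(\pi^k,\ell,t)-V^{\ell,\pi^k}\le tH^2+5H\beta\sqrt{u_k}.$$

When the repair loop ends, the certificate is at most $\epsilon$ plus two such biases. This yields the violation bound.

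**Lemma 3.** *On $\mathcal E$, for arbitrary real thresholds $b_i$, feasible or not, $v_k\le\Delta_k$ whenever Step 2 is reached. Moreover, $\sum_k\Delta_k^2\le\Gamma$, where the sum is over the episodes played.*

For the regret, we track the divergence from $\pi^*$ through both kinds of tilt.

**Lemma 4.** *On $\mathcal E$, if a feasible policy exists, the algorithm does not abort. For every feasible Markov policy $\pi^*$ and every $K'\le K$,*

$$\sum_{k\le K'}\big(V^{r^k,\pi^*}-\mathsf W_k(\pi^k,r^k,\alpha_k)\big)\le\sqrt{H^3K\log|\mathcal A|}.$$

### C. Trading Regret for Safety

The certificates are observable, so the agent can act on them. The following procedure runs fresh copies of Algorithm 1, all with the parameters of Section III. It stops after $K$ episodes in total. A copy *proposes* a policy and its certificate $\Delta$ at Step 2, and advances only if that policy is played.

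**Stage I.** For $l=0,1,\dots,J$, run a copy with zero rewards and thresholds $b_i+\tau_l$, where $\tau_l=2^{-l}H$. If it aborts, go to the next level, or play arbitrarily if $l=J$. As soon as a proposal has $\Delta\le\tau_l/2$, call it $\pi^0$, set $\rho=\tau_l/2$, and go to Stage II.

**Stage II.** Run a copy with the true rewards and thresholds. Choose between its current proposal and $\pi^0$ by one of two rules.

- *Randomized rule*, as in [4], [5]. Play $\pi^0$ with probability $\Delta/(\Delta+\rho)$, and the proposal otherwise. The coin is independent of $r^k$ given the past. Here $\pi^k$ denotes the mixture, whose values are the corresponding averages.
- *Budget rule*, as in conservative bandits [17]. Initialize $Z$ to the sum of the certificates of the episodes played in Stage I. If $Z+\Delta\le0$, play the proposal and add $\Delta$ to $Z$. Otherwise play $\pi^0$ and subtract $\rho$ from $Z$.

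**Theorem 2.** *Suppose that Assumption 1 holds, with $\gamma$ and $\bar\pi$ unknown. Let $R_2=R_1+14(H/\gamma)\sqrt{K\Gamma}=\widetilde O(HR/\gamma)$. Each of the following holds with probability at least $1-(2J+5)\delta$.*

*(a) Under the randomized rule, $\mathrm{Reg}(K)\le R_2$ and $\mathrm{Vio}_{\rm Hard}(K)\le8\Gamma/\gamma$. Moreover, $\pi^k$ is feasible for every $k>22\Gamma/\gamma^2$.*

*(b) Under the budget rule, if $K\ge64\Gamma/\gamma^2$, then $\mathrm{Reg}(K)\le R_2$ and $\mathrm{Vio}(K)=0$.*

### D. Lower Bounds

**Theorem 3.** *Let $c_0=1/7000$, $d\ge2$, $H\ge3$, $K\ge d^2H$ and $0<\gamma\le c_0H/2$. Consider $2$-bounded linear mixture CMDPs with four states, $2^{d-1}$ actions, a fixed reward, and one constraint satisfying Assumption 1 with margin $\gamma$. For any algorithm, even one that knows $\gamma$ and plays mixtures, each of the following holds on some such instance.*

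*(a) $\mathbb E\,\mathrm{Reg}(K)\ge c_0R$.*

*(b) $\mathbb E\,\mathrm{Vio}_{\rm Hard}(K)\ge\min\{c_0R/2,\ c_0^2d^2H^3/(6\gamma)\}$ and $\mathbb E\,\mathrm{Vio}_{\rm Sq}(K)\ge c_0^2d^2H^3/4$.*

*(c) If $\gamma\ge R/K$, then $\mathbb E\,\mathrm{Reg}(K)\ge c_0HR/(3\gamma)$ or $\mathbb E\,\mathrm{Vio}(K)\ge c_0R/2$.*

Part (a) is the known unconstrained bound [7], and our instances adapt that construction. They have $\log|\mathcal A|\le d$, so the term $\sqrt{\log|\mathcal A|}$ in $R_1$ is dominated on them. The condition $K\ge d^2H$ says exactly that $R$ does not exceed the trivial bound $HK$.

Taking $\delta=1/K^2$ turns Theorems 1 and 2 into bounds in expectation. In the range of Theorem 3, the worst-case pairs $(\mathrm{Reg},\mathrm{Vio}_{\rm Hard})$ are then determined up to logarithms. If $\gamma\le R/K$, the pair $(R,R)$ is optimal in both coordinates. If $\gamma\ge R/K$, a pair is achievable exactly when it is coordinatewise at least

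$$(R,\ R)\qquad\text{or}\qquad(HR/\gamma,\ d^2H^3/\gamma).$$

## V. Limitations

As in [1], rewards are fully revealed, the constraints are known, and the running time depends on $|\mathcal S|$ unless an integration oracle is available. Theorem 2(a) guarantees feasibility of the mixture, and not of each of its two components. We do not know whether the same bound is attainable with Markov policies. The lower bounds use exponentially many actions, so better rates may be possible for small action sets.

## VI. Conclusion

Linear mixture CMDPs with adversarial rewards can be learned at the unconstrained minimax regret, with squared violation that grows only polylogarithmically in $K$. This needs neither strict feasibility nor any relation among $d$, $H$ and $K$. A Slater margin matters only if one wants violation of smaller order than $R$, and it then costs a factor $H/\gamma$ in regret.

## References

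[1] K. Yu, S. Bae, D. Lee. Near-optimal primal-dual algorithm for learning linear mixture CMDPs with adversarial rewards. arXiv:2603.27884, 2026.

[2] D. Ding, X. Wei, Z. Yang, Z. Wang, M. Jovanović. Provably efficient safe exploration via primal-dual policy optimization. AISTATS, 2021.

[3] K. Yu, H. Wei, D. Lee. Rate-optimal algorithm for adversarial linear CMDPs. arXiv:2610.00927, 2026.

[4] F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti. Learning adversarial MDPs with stochastic hard constraints. ICML, 2025.

[5] Q. Zuo, F. E. Stradi. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153, 2026.

[6] A. Ayoub, Z. Jia, C. Szepesvári, M. Wang, L. Yang. Model-based reinforcement learning with value-targeted regression. ICML, 2020.

[7] D. Zhou, Q. Gu, C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.

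[8] D. Zhou, Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. NeurIPS, 2022.

[9] J. He, D. Zhou, Q. Gu. Near-optimal policy optimization algorithms for learning adversarial linear mixture MDPs. AISTATS, 2022.

[10] K. Ji, Q. Zhao, J. He, W. Zhang, Q. Gu. Horizon-free reinforcement learning in adversarial linear mixture MDPs. arXiv:2305.08359, 2023.

[11] G. Neu, A. Jonsson, V. Gómez. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.

[12] M. Li, T. Tsuchiya. Closing the horizon gap in policy optimization for adversarial MDPs. arXiv:2610.12362, 2026.

[13] D. Garber, B. Kretzu. New projection-free algorithms for online convex optimization with adaptive regret guarantees. COLT, 2022.

[14] S. Hutchinson, M. Alizadeh. Constrained online convex optimization with Polyak feasibility steps. arXiv:2502.13112, 2025.

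[15] J. Yuan, A. Lamperski. Online convex optimization for cumulative constraints. NeurIPS, 2018.

[16] A. Sinha, R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. NeurIPS, 2024.

[17] Y. Wu, R. Shariff, T. Lattimore, C. Szepesvári. Conservative bandits. ICML, 2016.

[18] V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.

## Appendix A. Auxiliary Notions

Let $\mathcal F_k$ contain everything determined before the $k$-th trajectory of Algorithm 1 is drawn, including $r^k$. The evaluations (4) and the functions (5) are $\mathcal F_k$-measurable. Let $\mathcal F_{k,h}$ also contain that trajectory up to $(s_h^k,a_h^k)$.

If a run aborts or is stopped between episodes, we set $x_{k,h}=0$ and $y_{k,h}=q_{k,h}=u_k=0$ for its unplayed episodes. The proofs below then apply to the played episodes of each copy in Section IV-C.

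On $\mathcal E$, Cauchy–Schwarz and $P_hW_{h+1}\in[0,H-h]$ show that every evaluation satisfies

$$0\le Q_h-\ell_h-P_hW_{h+1}\le2\beta\|\phi_{W_{h+1}}\|_{\Sigma_{k,h}^{-1}}.\tag{7}$$

This needs no union bound over evaluations. Jensen's inequality gives $W_h(s)\ge\sum_a\pi_h(a|s)Q_h(s,a)$. Backward induction then yields

$$\mathsf W_k(\pi,\ell,t)\ge V^{\ell,\pi}.\tag{8}$$

We will also use the inequality $e^x\le1+x+x^2$ for $x\le1$.

## Appendix B. Proofs of Proposition 1 and Lemma 1

*Proof of Proposition 1.* Cauchy–Schwarz gives $|\langle\widehat\theta,\phi_{\tilde f}\rangle-P_h\tilde f|\le w_f$. Hence

$$P_h\tilde f\le\sigma_f^2\le P_h\tilde f+2w_f+1/H .$$

It also gives $|c_f-P_hf|\le\min\{1,w_f\}$. Therefore $P_h\tilde f=\mathbb V_hf+(P_hf-c_f)^2$ lies between $\mathbb V_hf$ and $\mathbb V_hf+w_f$. Finally, $0\le\tilde f\le1$ implies $\mathbb V_h\tilde f\le P_h\tilde f$. ∎

*Proof of Lemma 1.* We use the recursion for the estimation error that underlies [18] and [7]. Fix $h$ and drop it from the notation. Put

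$$M_k=\|\widehat\theta_k-\theta^*\|_{\Sigma_k}^2,\quad \xi_k=y_k-\langle x_k,\theta^*\rangle,\quad z_k=\langle x_k,\widehat\theta_k-\theta^*\rangle,\quad q_k=\|x_k\|^2_{\Sigma_k^{-1}}.$$

Then $M_1\le1$. Since $\|x_k\|_2^2\le H$, the determinant–trace inequality gives

$$\sum_k\log(1+q_k)=\log\det(B^2\Sigma_{K+1})\le\Lambda.\tag{9}$$

The vector $\Sigma_k(\widehat\theta_k-\theta^*)$ has increment $x_k\xi_k$. By the Sherman–Morrison formula,

$$M_{k+1}-M_k=X_k-\frac{z_k^2}{1+q_k},\qquad X_k:=\frac{2z_k\xi_k+q_k\xi_k^2}{1+q_k}.$$

Condition on $\mathcal F_{k,h}$ and suppose that $M_k\le\beta^2$. Then $\mathbb E\xi_k=0$, and $\mathbb E\xi_k^2\le1$ by Proposition 1. For the selected $f$, we have $|\xi_k|\le1/\sigma_f$, so

$$\sqrt{q_k}\,|\xi_k|\le\frac{w_f}{\beta\sigma_f^2}\le\frac1\beta .$$

Together with $|z_k|\le\beta\sqrt{q_k}$ and $\beta\ge1$, this gives $|z_k\xi_k|\le1$ and $q_k\xi_k^2\le1$. Consequently

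$$|X_k|\le3,\qquad \mathbb EX_k\le\frac{q_k}{1+q_k},\qquad \mathbb EX_k^2\le\frac{8z_k^2+2q_k}{1+q_k}.$$

It follows that $\log\mathbb Ee^{X_k/8}\le(z_k^2+2q_k)/(8(1+q_k))$. Since $q/(1+q)\le\log(1+q)$, the process

$$\exp\Big(\frac18\Big(M_k-2\sum_{k'<k}\log(1+q_{k'})\Big)\Big),$$

stopped when $M_k$ first exceeds $\beta^2=L$, is a nonnegative supermartingale for $(\mathcal F_{k,h})_k$. It starts at no more than $e^{1/8}$. If it is stopped, then by (9) its value exceeds $e^{(L-2\Lambda)/8}=e^{1/8}H/\delta$. By Markov's inequality this has probability at most $\delta/H$. A union bound over $h$ proves the first claim with probability $1-\delta$.

For the second claim, let $U_k=\sum_h\min\{1,q_{k,h}(s_h^k,a_h^k)\}\in[0,H]$, so that $u_k=\mathbb E[U_k|\mathcal F_k]$. From (9) and $\min\{1,q\}\le2\log(1+q)$, we get $\sum_kU_k\le2H\Lambda$. The inequality $e^{-x}\le1-x/2$ on $[0,1]$ gives

$$\mathbb E\exp\Big(\sum_k\frac{u_k/2-U_k}{H}\Big)\le1.$$

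Thus, with probability at least $1-\delta$, $\sum_ku_k\le4H\Lambda+2H\log(1/\delta)\le2HL$. ∎

## Appendix C. Proof of Lemma 2

Fix an outcome in $\mathcal E$ and one of the evaluations (4). All expectations below are over a fresh trajectory of $\pi^k$. Put $f_h=W_h/H$, $F_h=Q_h/H$, $\kappa=tH$ and $y=\beta\sqrt{u_k}$. We must show that

$$G:=f_1(s_1)-V^{\ell,\pi^k}/H\le\kappa+5y .$$

Since $G\le1$, we may assume that $\kappa\le1$ and $y\le1/4$. Define

$$\zeta_h(s)=f_h(s)-\mathbb E_{a\sim\pi_h^k(\cdot|s)}F_h(s,a),\qquad e_h=F_h-\ell_h/H-P_hf_{h+1}.$$

Jensen's inequality gives $\zeta_h\ge0$. By (7), $0\le e_h\le\min\{1,2w_{f_{h+1}}\}$. Telescoping gives $G=\mathbb E\sum_h(\zeta_h+e_h)$.

*Total variance.* Let $(Y_n)$ be the sequence

$$f_1(s_1),\ F_1(s_1,a_1),\ f_2(s_2),\ \dots,\ F_H(s_H,a_H),\ f_{H+1}(s_{H+1}).$$

It takes values in $[0,1]$, and it is a supermartingale because $\zeta_h,e_h,\ell_h\ge0$. Hence $1-\mathbb E_nY_{n+1}\ge1-Y_n\ge0$, and

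$$\mathrm{Var}_n(Y_{n+1})=\mathbb E_n(1-Y_{n+1})^2-(1-\mathbb E_nY_{n+1})^2\le\mathbb E_n(1-Y_{n+1})^2-(1-Y_n)^2 .$$

Taking expectations and summing over $n$ yields

$$\mathbb E\sum_h\Big(\mathrm{Var}_{a\sim\pi_h^k(\cdot|s_h)}F_h(s_h,a)+\mathbb V_hf_{h+1}(s_h,a_h)\Big)\le1.\tag{10}$$

*Soft backup.* Since $\kappa\le1$,

$$\zeta_h=\kappa^{-1}\log\mathbb E_ae^{\kappa(F_h-\mathbb E_aF_h)}\le\kappa\,\mathrm{Var}_aF_h .$$

So (10) gives $\mathbb E\sum_h\zeta_h\le\kappa$.

*Bonuses.* Let $\nu_h=\mathbb V_hf_{h+1}+1/H$. By (10), $\mathbb E\sum_h\nu_h\le2$. Write $w=w_{f_{h+1}}$ and $q=q_{k,h}$. Definition (5) and Proposition 1 give $w^2\le\beta^2q(\nu_h+3w)$, and hence $w\le\beta\sqrt{q\nu_h}+3\beta^2q$. With $\bar q=\min\{1,q\}$, we obtain

$$e_h\le2\beta\sqrt{\bar q\,\nu_h}+6\beta^2\bar q .$$

For $q\le1$ this follows from $e_h\le2w$, and for $q>1$ from $e_h\le1$. By Cauchy–Schwarz,

$$\mathbb E\sum_he_h\le2\sqrt2\,y+6y^2\le5y .\qquad∎$$

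## Appendix D. Proof of Lemma 3

By (8), $\mathsf W_k(\pi^k,1-g^i,\eta)\ge H-V^{g^i,\pi^k}$ for every $i$. Thus $v_k\le\Delta_k$.

Now consider a played episode and write $g=g^{i_k}$. The repair loop has ended, so $b_{i_k}\le\epsilon+\mathsf W_k(\pi^k,g,\eta)$. Using $H=V^{g,\pi^k}+V^{1-g,\pi^k}$ and Lemma 2,

$$\Delta_k\le\epsilon+\big(\mathsf W_k(\pi^k,g,\eta)-V^{g,\pi^k}\big)+\big(\mathsf W_k(\pi^k,1-g,\eta)-V^{1-g,\pi^k}\big)\le3\epsilon+10H\beta\sqrt{u_k}.$$

The triangle inequality and Lemma 1 give

$$\Big(\sum_k\Delta_k^2\Big)^{1/2}\le3\epsilon\sqrt K+10H\beta\sqrt{2HL}=(3+10\sqrt2L)H^{3/2}\le18LH^{3/2}.\qquad∎$$

## Appendix E. Proof of Lemma 4

The argument is pathwise on $\mathcal E$, so $\pi^*$ may be chosen in hindsight. Define

$$\Phi(\pi)=\mathbb E_{\pi^*}\sum_h\mathrm{KL}\big(\pi_h^*(\cdot|s_h)\,\|\,\pi_h(\cdot|s_h)\big)\ge0 .$$

Then $\Phi(\pi_{\rm unif})\le\Phi_0:=H\log|\mathcal A|$. By (2), (7) and telescoping, every tilt satisfies

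$$\Phi(\pi)-\Phi(\mathsf T_k(\pi,\ell,t))=t\,\mathbb E_{\pi^*}\sum_h\big(Q_h(s_h,a_h)-W_h(s_h)\big)\ge t\big(V^{\ell,\pi^*}-\mathsf W_k(\pi,\ell,t)\big).\tag{11}$$

As $\pi^*$ is feasible, each repair decreases $\Phi$ by at least $\eta\epsilon=H/K$.

Consider the run up to any moment. Let $n_j$ be the number of repairs in phase $j$. Let $G_j$ be the sum of $V^{r^k,\pi^*}-\mathsf W_k(\pi^k,r^k,\alpha_k)$ over the reward tilts in that phase. Each phase starts at $\pi_{\rm unif}$, so summing (11) gives

$$2^{-j}\alpha G_j+n_jH/K\le\Phi_0 .$$

Thus $G_j\le2^j\Phi_0/\alpha$ in every phase. In a completed phase, $n_jH/K=NH/K\ge2\Phi_0$, so $G_j\le-2^j\Phi_0/\alpha$.

Since $G_j\ge-HK$, phase $j$ can be completed only if

$$2^j\le\frac{\alpha HK}{\Phi_0}=\sqrt{\frac K{H\log|\mathcal A|}}<2K\le2^J .$$

So the algorithm does not abort. If episode $K'$ is played in phase $j'$, then

$$\sum_{j\le j'}G_j\le\frac{\Phi_0}\alpha\Big(2^{j'}-\sum_{j<j'}2^j\Big)=\frac{\Phi_0}\alpha=\sqrt{H^3K\log|\mathcal A|}.\qquad∎$$

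## Appendix F. Proof of Theorem 1

Work on $\mathcal E$. By Lemma 4 there is no abort. For every $K'\le K$ and every feasible Markov policy $\pi^*$, Lemmas 1, 2 and 4 and Cauchy–Schwarz give

$$\sum_{k\le K'}\big(V^{r^k,\pi^*}-V^{r^k,\pi^k}\big)\le\sqrt{H^3K\log|\mathcal A|}+\alpha H^2K+5H\beta\sqrt{2HLK}\le R_1.\tag{12}$$

Lemma 3 gives $\mathrm{Vio}_{\rm Sq}(K)\le\Gamma$. Hence $\mathrm{Vio}_{\rm Hard}(K)\le\sqrt{K\Gamma}=18L\sqrt{H^3K}$. ∎

## Appendix G. Proof of Theorem 2

Suppose first that $\gamma<\tau_J$. Then $K<H/\gamma\le\Gamma/\gamma^2$. Part (b) is vacuous, and part (a) follows by bounding regret and hard violation by $HK\le H^2/\gamma$.

So assume that $\gamma\ge\tau_J$. At most $J+2$ copies are started. By Lemma 1, applied conditionally on the start of each copy, all their events $\mathcal E$ hold with probability at least $1-(2J+4)\delta$. We work on this event.

*Stage I.* Let $l^*$ be the first level with $\tau_{l^*}\le\gamma$, so that $\tau_{l^*}\ge\gamma/2$. Its thresholds are feasible. By Lemma 4, no later level is reached.

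Every episode played at level $l$ has $\Delta>\tau_l/2$. By Lemma 3, there are at most $4\Gamma/\tau_l^2$ such episodes, and their certificates sum to at most $2\Gamma/\tau_l$. Let $K_{\rm I}$ be the length of Stage I. Summing over $l\le l^*$ gives

$$K_{\rm I}\le22\Gamma/\gamma^2,\qquad\sum_{\text{Stage I}}v_k\le\sum_{\text{Stage I}}\Delta\le8\Gamma/\gamma.\tag{13}$$

The regret of this stage is at most $HK_{\rm I}\le H\sqrt{KK_{\rm I}}\le5(H/\gamma)\sqrt{K\Gamma}$. If Stage II is reached, then $\gamma/4\le\rho\le H/2$. Lemma 3 also gives $V^{g^i,\pi^0}\ge b_i+\rho$ for all $i$.

*Stage II.* Index the episodes of this stage by $k$. Let $\Delta_k\in[0,H]$ be the certificate of the current proposal, and let $I_k$ indicate that the proposal is played. Write $\widehat\pi^k$ for the Markov policy actually executed, and put $N_0=\sum_k(1-I_k)$. By Lemma 3 and (12),

$$\sum_kI_k\Delta_k\le\sqrt{K\Gamma},\qquad\sum_k\big(V^{r^k,\pi^*}-V^{r^k,\widehat\pi^k}\big)\le R_1+HN_0.\tag{14}$$

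*(a)* Let $p_k=\Delta_k/(\Delta_k+\rho)$. The mixture satisfies

$$V^{g^i,\pi^k}\ge b_i+p_k\rho-(1-p_k)\Delta_k=b_i .$$

With (13), this proves both safety claims. Next, the variables

$$X_k=V^{r^k,\widehat\pi^k}-V^{r^k,\pi^k}+H(1-I_k)-(H/\rho)I_k\Delta_k$$

are martingale differences with $|X_k|\le2H^2/\rho$. They do not involve $\pi^*$. Conditionally on Stage I, the Azuma–Hoeffding inequality gives, with probability at least $1-\delta$,

$$\sum_kX_k\le(2H^2/\rho)\sqrt{2K\log(1/\delta)}\le(H/\rho)\sqrt{K\Gamma}.$$

By (14), the regret of Stage II is at most

$$R_1+(H/\rho)\sum_kI_k\Delta_k+\sum_kX_k\le R_1+8(H/\gamma)\sqrt{K\Gamma}.$$

Adding the regret of Stage I proves (a).

*(b)* For each $i$, the variable $Z$ always bounds the running sum of $b_i-V^{g^i,\pi^k}$ from above. While $Z>0$, the rule plays $\pi^0$. By (13), we have $Z\le0$ after at most $\lceil8\Gamma/(\gamma\rho)\rceil\le33\Gamma/\gamma^2$ episodes of Stage II. From then on $Z$ stays nonpositive. Since $K\ge64\Gamma/\gamma^2$, we conclude that $\mathrm{Vio}(K)=0$.

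The policy $\pi^0$ is played only when $Z>-\Delta_k\ge-H$, so $Z\ge-H-\rho$ throughout. Therefore

$$\rho N_0\le8\Gamma/\gamma+\sqrt{K\Gamma}+H+\rho\le\tfrac94\sqrt{K\Gamma}.$$

Here we used $8\Gamma/\gamma\le\sqrt{K\Gamma}$ and $H+\rho\le\sqrt\Gamma/12$. Hence $HN_0\le9(H/\gamma)\sqrt{K\Gamma}$. Combining this with (14) and the regret of Stage I proves (b). ∎

## Appendix H. Proof of Theorem 3

*Instances.* Fix an integer $T$ with $d^2H\le T\le K$, and put

$$d'=d-1,\qquad p=\frac1{4H},\qquad\omega=\frac1{24\sqrt{HT}} .$$

Then $d'\omega\le p/2$. The states are $s_1$, $\mathsf{wait}$, $\mathsf{goal}$ and $\mathsf{out}$, and the last two are absorbing. The action set is $\{-1,1\}^{d'}$.

In the *closed* version, every action leads from $s_1$ to $\mathsf{wait}$. In the *open* version, actions with first coordinate $-1$ lead to $\mathsf{out}$ instead. For unknown $\mu_h\in\{-1,1\}^{d'}$, set

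$$P_h(\mathsf{goal}\,|\,\mathsf{wait},a)=1-P_h(\mathsf{wait}\,|\,\mathsf{wait},a)=p+\omega\langle\mu_h,a\rangle\in[p/2,3p/2].$$

Let $P^0$ be this kernel with $\omega=0$. Definition 1 holds with $B=2$, $\theta_h^*=(\sqrt2,\sqrt{2d'}\,\omega\mu_h)$ and

$$\phi(s'|s,a)=\Big(\frac{P^0(s'|s,a)}{\sqrt2},\ \mathbf 1_{s=\mathsf{wait}}\,(\mathbf 1_{s'=\mathsf{goal}}-\mathbf 1_{s'=\mathsf{wait}})\frac a{\sqrt{2d'}}\Big).$$

Consider the payoff $\ell=\mathbf 1_{s=\mathsf{goal}}$. The best action at $\mathsf{wait}$ is $\mu_h$, with success probability $p^*=p+d'\omega$. At step $h+1$, the optimal values of $\mathsf{goal}$ and $\mathsf{wait}$ differ by

$$D_h=\sum_{n=0}^{H-h-1}(1-p^*)^n\in\Big[\frac{H-h}2,\ H-h\Big],$$

because $(1-3p/2)^H\ge1/2$. The optimal value of $\mathsf{wait}$ at step 2 is $v^\star=p^*\sum_{h=2}^HD_h$, which does not depend on $\mu$. Since $H^2/9\le\sum_{h=2}^H(H-h)\le H^2/2$, we have $H/72\le v^\star\le3H/16$.

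*A shortfall bound.* Draw $\mu$ uniformly. From now on, probabilities and expectations average over $\mu$ unless it appears as a subscript. Let $e_k=\Pr(s_2^k=\mathsf{wait})$ and

$$S_T=\mathbb E\sum_{k\le T}\mathbf 1\{s_2^k=\mathsf{wait}\}\Big(v^\star-\sum_h\ell(s_h^k)\Big).$$

We claim that, whenever the reward and constraint do not depend on $\mu$,

$$\sum_{k\le T}e_k\ge\frac{3T}4\quad\Longrightarrow\quad S_T\ge c_0d\sqrt{H^3T}.\tag{15}$$

Each wrong coordinate of an action at $\mathsf{wait}$ in step $h$ costs $2\omega D_h$. Hence

$$S_T\ge\omega\sum_{k\le T}\sum_{h=2}^H\sum_{i=1}^{d'}(H-h)\Pr\big(s_h^k=\mathsf{wait},\ a^k_{h,i}\ne\mu_{h,i}\big).$$

Let $\mu'$ be $\mu$ with coordinate $(h,i)$ flipped. The two instances differ in at most one Bernoulli transition per episode. By the chain rule and the bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, the laws of the first $T$ episodes have KL divergence at most $T(2\omega)^2/(p/4)=1/9$. By Pinsker's inequality, their total variation distance is at most $1/4$. With $E=\{s_h^k=\mathsf{wait}\}$, this gives

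$$\Pr\nolimits_\mu(E,\ a^k_{h,i}\ne\mu_{h,i})+\Pr\nolimits_{\mu'}(E,\ a^k_{h,i}\ne\mu'_{h,i})\ge\Pr\nolimits_\mu(E)-\tfrac14 .$$

Average over $\mu$ and use $\Pr(E)\ge e_k/2$. Each probability in the lower bound on $S_T$ is then at least $(e_k-1/2)/4$. Under the hypothesis of (15),

$$S_T\ge\omega d'\cdot\frac{H^2}9\cdot\frac T{16}=\frac{d'\sqrt{H^3T}}{3456}\ge c_0d\sqrt{H^3T}.$$

This proves (15). Each bound below holds on average over $\mu$, and hence for some $\mu$.

*(a)* Take the closed version with $T=K$, $r^k=\ell$, $g\equiv1$ and $b=0$. The expected regret is $S_K\ge c_0R$.

*(b)* Take the closed version with $r^k=0$, $g=\ell$ and $b=v^\star-\gamma\ge0$. Choose

$$T=\min\Big\{K,\ \Big\lfloor\frac{c_0^2d^2H^3}{4\gamma^2}\Big\rfloor\Big\}.$$

The assumption $\gamma\le c_0H/2$ gives $T\ge d^2H$. Also $\gamma T\le\frac12c_0d\sqrt{H^3T}$. By (15),

$$\mathbb E\sum_{k\le T}v_k\ge S_T-\gamma T\ge\tfrac12c_0d\sqrt{H^3T}.$$

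The bound on $\mathrm{Vio}_{\rm Hard}$ follows from $\lfloor x\rfloor\ge x/2$ for $x\ge1$. The bound on $\mathrm{Vio}_{\rm Sq}$ follows from $\mathbb E\sum_{k\le T}v_k^2\ge(\mathbb E\sum_{k\le T}v_k)^2/T$.

*(c)* Take the open version with $T=K$ and

$$r^k=\mathbf 1_{s\in\{\mathsf{wait},\mathsf{goal}\}},\qquad g=\ell+\frac{v^\star+\gamma}{H-1}\mathbf 1_{s=\mathsf{out}},\qquad b=v^\star .$$

Here $g\le1$ because $v^\star+\gamma\le H/4$. Moving to $\mathsf{out}$ has margin $\gamma$ and earns no reward. Moving to $\mathsf{wait}$ and then playing $\mu_h$ is feasible and earns $H-1$. With $N_{\rm out}=\sum_k(1-e_k)$, we therefore have

$$\mathbb E\,\mathrm{Reg}(K)=(H-1)N_{\rm out},\qquad\mathbb E\,\mathrm{Vio}(K)\ge S_K-\gamma N_{\rm out}.$$

If $N_{\rm out}\ge c_0R/(2\gamma)$, the expected regret is at least $c_0HR/(3\gamma)$. Otherwise, $\gamma\ge R/K$ gives $N_{\rm out}\le K/4$. Then (15) applies, and $\mathbb E\,\mathrm{Vio}(K)\ge c_0R/2$. ∎
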